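# Trading Temperature for Dimension in Simulations of Hard Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Strobl, Chiang and Angluin simulate an average-hard attention transformer by a softmax transformer whose inverse temperature is slightly larger than the reciprocal of the attention gap. We study how far this bound can be improved. First, we show that the gap need not govern the temperature. Every such transformer with inverse-polynomial gap and polynomially bounded position embeddings can be simulated at inverse temperature $O(n^\varepsilon)$, for any $\varepsilon>0$, once the input is padded to length $O(n^{1+\varepsilon})$. The simulator has fixed parameters and bounded position embeddings. With keys of dimension $R$, its inverse temperature is $n^{O(1/R)}$. Second, we prove a lower bound of $n^{2/(R-1)}/\operatorname{polylog} n$ that holds at every depth and with any polynomial amount of padding. So the order $1/R$ of the exponent is optimal. The earlier bound is also optimal, up to polylogarithmic factors, among simulations that keep the key dimension.

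## 1 Introduction

Most constructions of transformers for discrete tasks use *hard* attention, in which a position attends only to the positions with the highest score. Actual transformers use the softmax. With fixed parameters, bounded position embeddings (PEs) and Lipschitz position-wise maps, softmax transformers are too insensitive to single input symbols to imitate hard attention (Hahn, 2020). A standard remedy is to divide the scores by a *temperature* $\tau(n)$ that falls with the input length $n$.

Yang et al. (2024) made this remedy quantitative. Suppose that an average-hard attention transformer (AHAT) has *gap* $n^{-k}$, meaning that every non-maximal score is at least $n^{-k}$ below the maximum. If its PEs are polynomially bounded, then a softmax transformer with the same parameters simulates it at inverse temperature $O(n^k\log n)$. They applied this theorem to the programming language S-RASP, obtaining $O(n^3\log n)$.

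A simulator does not have to keep the parameters, however. This leads to the question: *Does the gap really determine the temperature needed to simulate hard attention?* Like Yang et al., we want simulations that are general and parameter-uniform. They should apply to a whole class of AHATs, and one finite set of parameters should serve all lengths. We know of three related approaches.

1. **Special score patterns.** Yang et al. obtain inverse temperature $n$ for linear temporal logic by exploiting the shape of its scores. This does not apply to arbitrary heads.
2. **Growing width.** Positions can be encoded with logarithmic width in place of shrinking separations (for example, Brösamle and Eckstein, 2026). The resulting models are not parameter-uniform.
3. **Polynomial padding.** Appending polynomially many blank symbols lets AHATs evaluate threshold circuits (Merrill and Sabharwal, 2025). Spelling out a head in this way assigns positions to all $n^2$ query–key pairs. The conversion of padded AHATs to softmax by Svete et al. (2026) still chooses the temperature according to the gap.

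Two obstacles suggest that the gap should matter. First, a head cannot simply be re-encoded with a larger gap. There are sign patterns of inner products of three-dimensional integer vectors, with entries at most $M$, whose margin is $M^{-\Omega(1)}$ in every dimension (Hatami et al., 2020; Linial and Shraibman, 2009). Second, a head seems to do more than a nearly linear number of table lookups can. One head of constant dimension detects incidences between $n$ points and $n$ lines, and the best algorithm we know for this takes time $O(n^{4/3})$ (Chan and Zheng, 2022).

Our first result (Section 5) is that the dependence on the gap can nevertheless be removed, with almost linear padding. We replace one sharp query by $n^\delta$ blunt ones, for an arbitrarily small $\delta>0$. Each blunt query guesses a few integers. Given the right guess, an exact test on a large inner product becomes a test on a small one. The result applies equally to softmax transformers with any polynomial inverse temperature.

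Our second result (Section 6) shows that the simulator must pay with key dimension, at the rate that our construction achieves up to a constant factor. Table 1 summarizes both results.

| | Simulatee | Key dimension | Positions | Inverse temperature |
|---|---|---|---|---|
| Yang et al. | AHAT with gap $n^{-k}$ | unchanged | $n$ | $O(n^k\log n)$ |
| §5 | AHAT with gap $n^{-k}$ | $R$ | $O(n^{1+\delta})$ | $O(n^{C/R})$ |
| §5 | softmax with $1/\tau=n^k$ | $R$ | $O(n^{1+\delta})$ | $O(n^{C/R})$ |
| §6 | AHAT for palindromes | $R$ | $n^{O(1)}$ | at least $n^{2/(R-1)}/\operatorname{polylog} n$ |

*Table 1: Resources of the simulator. The constant $C$ depends on the simulatee and on $\delta$, but not on $R$.*

Several ingredients come from elsewhere. Guessing carries and then summing squares is a technique of Abboud et al. (2014). Williams (2018) and Chen (2018) use related encodings of inner products in the opposite direction, lowering the dimension by enlarging the entries. Splitting one vector into digits while multiplying the other by powers of the base is familiar from homomorphic encryption (Brakerski et al., 2012). The sources for the lower bound are given in Section 6.

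## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbb I[\cdot]$ for the $0/1$ indicator of a condition. Floors of vectors are taken entrywise. The residue $x\bmod\pi$ lies in $\{0,\dots,\pi-1\}$. For a multi-index $\alpha$, we write $\mathbf x^\alpha$ for the corresponding monomial.

### 2.2 Transformers

We use the model of Yang et al. (2024).

**Layers.** Position $i$ of an input $w$ of length $n$ starts with the vector $\mathrm{WE}(w_i)+\mathrm{PE}_n(i)$. Each layer has one attention head and then a ReLU feed-forward network (FFN), both with residual connections. There is no layer normalization. The depth, width and parameters do not depend on $n$.

**Attention.** A head applies linear maps to obtain queries $\mathbf q_i\in\mathbb R^R$, keys $\mathbf k_j\in\mathbb R^R$ and values $\mathbf v_j$. We call $R$ the *key dimension*, and we absorb the usual factor $1/\sqrt R$ into the queries. The scores are $s_{ij}=\mathbf q_i\cdot\mathbf k_j$. Depending on the mask, position $i$ sees all $j$, or all $j\le i$, or all $j\ge i$.

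In an AHAT, the head averages the values at the visible positions of maximal score. The AHAT has *gap* $\gamma(n)$ if every other visible score is always at least $\gamma(n)$ below the maximum. In a $\tau$-SMAT, the head averages the visible values with weights proportional to $e^{s_{ij}/\tau(n)}$. A $\tau$-SMAT is *polynomially bounded* if $1/\tau(n)$ and all PE entries are bounded in absolute value by a polynomial in $n$.

**Padding and output.** A transformer *with $N(n)$ positions* is run on $w$ followed by $N(n)-n$ blank symbols. Unless stated otherwise, $N(n)=n$. The transformer *computes* a length-preserving function $f$ on strings if each output symbol $\sigma$ has a designated coordinate with the following property. At every position $i\le n$, the final value of that coordinate is at least $3/4$ when $f(w)_i=\sigma$, and at most $1/4$ otherwise. Further FFNs convert between this convention and exact output embeddings. To recognize a language, we use only the output at position $n$.

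We will use the following published result.

**Theorem 1** (Yang et al., 2024, Section 5). *Let $T$ be an AHAT with gap $\gamma(n)\le1$ whose input vectors have entries of absolute value at most $x_{\max}(n)\ge1$. Let $\epsilon(n)\ge1/\operatorname{poly}(n)$. There is a temperature with*
$$\frac1{\tau(n)}=O\!\left(\frac1{\gamma(n)}\log\frac{n\,x_{\max}(n)}{\gamma(n)}\right)$$
*at which the $\tau$-SMAT with the same parameters reproduces every output vector of $T$ to within $\epsilon(n)$.*

We also need the routine fact that logarithmic precision suffices at polynomial inverse temperature.

**Lemma 2.** *For every polynomially bounded $\tau$-SMAT there is a positive integer $c$ such that the following holds for all sufficiently large $U$ and all $n\le U$. Include the factor $1/\tau(n)$ in the queries. Perturb each entry of each input vector, query, key, value and sublayer output by at most $U^{-c}$ as it is computed. Then all these entries stay below $U^c$ in absolute value, and each final entry changes by at most $1/8$.*

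*Proof.* See Appendix A. ∎

## 3 Basic Operations

In this section, we set up the simulator and show that it can do exact integer arithmetic.

### 3.1 Layout

Fix an integer $\kappa\ge12$, which will control the padding. Fix a positive multiple $m$ of $\kappa$, which will control the temperature. For input length $n$, let $p$ be the least even integer with $p\ge p_0$ and $p^m\ge n$. Put
$$U=p^m,\qquad B=U^{1/\kappa}=p^{m/\kappa}.$$
Then $n\le U=O(n)$ and $p\le B$. The simulator has no masks, and its inverse temperature and number of positions are
$$\beta=p^{10},\qquad N=nB^{11}p+1<U^3.$$

The last position is the *sentinel*. The others are divided into *cells* of $p$ positions each. Cells are indexed by pairs $(i,\mathbf z)$, where $i\in[n]$ and $\mathbf z\in\{0,\dots,B-1\}^{11}$. The cells with first index $i$ will do the work of position $i$ of the simulatee.

The depth, width and parameters of the simulator may depend on $m$, but never on $p$. We choose the constant $p_0$ last, so we may always assume that $p$ is large. The exponent in $\operatorname{poly}(p)$ may depend on $m$. For the key dimension, we track the dependence on $m$ explicitly.

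A quantity is *static* if it depends only on $n$ and the position. Bounded static quantities are placed in the PE. A quantity is *held* if some coordinate equals it up to error $p^{-\omega(1)}$, uniformly over inputs and non-sentinel positions. Each step writes to fresh coordinates.

Three observations let us disregard these errors.

- Since the PEs are bounded, all activations are bounded by a constant. Each layer is then $\operatorname{poly}(p)$-Lipschitz (see Appendix A), so it preserves errors of size $p^{-\omega(1)}$.
- If the intended scores of a head have gap at least $p^{-9}$, the non-maximal positions receive total weight at most $Ne^{-p}$. We may treat such a head as average-hard.
- The sentinel's keys and values will always be static, so nothing it computes affects the other positions. To enforce this, let $f$ be the sentinel's indicator and suppose $|x|\le A$. Then $\mathrm{ReLU}(x-Af)-\mathrm{ReLU}(-x-Af)$ equals $0$ at the sentinel and $x$ elsewhere.

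**Definition 3.** A *register* assigns to each cell an integer $x$, possibly depending on the input, with $|x|\le\operatorname{poly}(p)$. The register is *available* if, for each base-$p$ digit $u$ of $\max(x,0)$ and of $\max(-x,0)$, the number $u/p$ is held at all positions of the cell.

A register has a bounded number of digits, so it occupies a bounded number of coordinates. Static registers are available. Below, to say that something is available or held means that a bounded number of additional layers make it so.

### 3.2 Table Lookup and Arithmetic

We use the parabolic scores of Barceló et al. (2024), but only for small tables.

**Lemma 4.** *Let $x$ and $y$ be available registers. With key dimension $2$:*

*(a) $x+y$, $x-y$, $xy$ and $\mathbb I[x<y]$ are available, and so is $\lfloor x/y\rfloor$ if $y>0$.*

*(b) If $|x|<p^k$ for a constant $k$, then $x/p^k$ is held. If $x\in\{0,1\}$, then $x$ is held.*

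*Proof.* Let $F\colon\{0,\dots,p^3-1\}\to[-1,1]$ be any table, possibly depending on $n$. Suppose that $s/p^\ell$ is held, where $\ell\in\{1,3\}$ and $0\le s<p^\ell$ is an integer. Give each position whose number is $t$ modulo $p^3$ the key $(2t,-t^2)/p^6$ and the value $F(t)$. Every $t$ occurs, because $N\ge p^3$. The query $(s,1)/p^\ell$ has scores
$$\frac{s^2-(s-t)^2}{p^{6+\ell}}.$$
These are maximal at $t=s$ and have gap at least $p^{-9}$, so $F(s)$ is held.

With $\ell=1$, we obtain any bounded function of one digit. Summing suitably scaled digits proves (b). We can also form $u/p+u'/p^2+u''/p^3$ and use $\ell=3$ to obtain any function of three digits.

The classical algorithms for addition, subtraction, multiplication and long division use a bounded number of such digit operations on numbers of bounded length (Knuth, 1997, §4.3.1). To handle a branch, we evaluate both sides and select the result digit by digit. Selection is again a function of three digits. This proves (a). ∎

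### 3.3 Static Addresses

**Lemma 5.** *Give each position a static query address and a static key address in $\{0,\dots,U^3-1\}$, so that each query address occurs as a key address. With key dimension $3m+1$, each position can average a held quantity over the positions whose key address equals its query address.*

*Proof.* Let $\phi(a)\in[0,1)^{3m}$ list the base-$p$ digits of $a$, divided by $p$. Use the query $(2\phi(a),-1)$ and the key $(\phi(a'),\|\phi(a')\|_2^2)$. The score is
$$\|\phi(a)\|_2^2-\|\phi(a)-\phi(a')\|_2^2,$$
which has gap at least $p^{-2}$. ∎

### 3.4 Reading Digits

Attention returns real averages, which we must turn back into registers. For this step we use the softness of the softmax as an amplifier.

**Lemma 6.** *Suppose that the positions of each cell hold a common rational number $y\in[0,1)$, whose denominator is at most a static bound $Q\le\operatorname{poly}(p)$. For every constant $k$, the register $\lfloor p^ky\rfloor$ is available with key dimension $3m+1$.*

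*Proof.* We first compute signs. Give half of the non-sentinel positions key and value $+1$, and give the other half key and value $-1$. Give the sentinel key and value $0$. On the scalar query $x$, the head returns
$$\frac{(N-1)\sinh\beta x}{(N-1)\cosh\beta x+1}.$$
This has the sign of $x$, and its absolute value is at least $\frac13\min(\beta|x|,1)$. If $|x|\ge1/\operatorname{poly}(p)$, a bounded number of repetitions raises the absolute value to at least $1/3$. An FFN then outputs $\mathbb I[x>0]$ exactly.

Now suppose that $a=\lfloor p^{t-1}y\rfloor$ is available, starting from $t=1$ and $a=0$. Number the positions of each cell by $u=0,\dots,p-1$. Position $u$ forms
$$x_u=y-\frac{a}{p^{t-1}}-\frac{u}{p^t}+\frac1{2Qp^t}.$$
If $y\ge(pa+u)/p^t$, then $x_u\ge1/(2Qp^t)$. Otherwise, the bound on the denominator of $y$ gives $x_u\le-1/(2Qp^t)$. So we can compute $\mathbb I[x_u>0]$.

If the next digit of $y$ is $u^*$, exactly $u^*+1$ of these indicators equal $1$. Averaging over the cell by Lemma 5 and subtracting $1/p$ gives $u^*/p$. We repeat this for $t=1,\dots,k$. ∎

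### 3.5 Small Inner Products

**Lemma 7.** *Let $\mathbf a$ and $\mathbf b$ be vectors of $D$ available registers, with entries less than $p^3$ in absolute value. Suppose that $\mathbf a_\chi\cdot\mathbf b_{\chi'}\ge0$ for all cells $\chi,\chi'$. For every available register $v$, the register*
$$Y_\chi=\sum_{\chi'}\mathbb I[\mathbf a_\chi\cdot\mathbf b_{\chi'}=0]\,v_{\chi'}$$
*is available with key dimension $\max(D,3m+1)$.*

*Proof.* By treating positive and negative parts separately, we may assume that $0\le v<V$, where $V$ is a constant power of $p$. Use queries $-\mathbf a_\chi/p^3$, keys $\mathbf b_{\chi'}/p^3$ and values $(v_{\chi'}/V,0)$. Give the sentinel key $\mathbf 0$ and value $(0,1/2)$.

The maximal score is $0$, and the gap is at least $p^{-6}$. If $\nu$ cells satisfy the equation, the head returns
$$y_1=\frac{pY_\chi}{V(1+p\nu)},\qquad y_2=\frac1{2(1+p\nu)}.$$
Both are rationals in $[0,1)$ with denominators at most $2VN$. Moreover, $Y_\chi=Vy_1/(2py_2)$ and $y_2\ge1/(2N)$. So a bounded number of digits of $y_1$ and $y_2$ determine $Y_\chi$ to within $1/3$. We read those digits by Lemma 6, then divide and round by Lemma 4. ∎

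**Corollary 8.** *With key dimension $3m+2$, an available register can be summed over any fixed set of components of $\mathbf z$, with $i$ and the other components held fixed.*

*Proof.* Encode the indices held fixed by a vector $\mathbf u$ of $3m$ base-$p$ digits. Apply Lemma 7 to the identity
$$\|\mathbf u-\mathbf u'\|_2^2=(\|\mathbf u\|_2^2,\ \mathbf u,\ 1)\cdot(1,\ -2\mathbf u',\ \|\mathbf u'\|_2^2).\qquad∎$$

## 4 Large Inner Products

This section contains the two main ideas. Both treat queries and keys asymmetrically. The query is cut into short digits, and the powers of the base are moved onto the key before the key is reduced or rounded.

### 4.1 Testing for Zero

A large inner product vanishes exactly when it vanishes modulo enough small primes. Each congruence becomes an equation once we guess the quotient. If we merely reduced both vectors modulo each prime, the quotient could be as large as the prime, and there would be far too many guesses. Cutting the query into digits makes the quotients much smaller.

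**Lemma 9.** *Let $D$ and $c$ be positive integers that do not depend on $m$. Let $\mathbf a$ be a vector of $D$ available registers that do not depend on $z_{11}$. Let $\mathbf x_j\in\mathbb Z^D$ and $v_j\in\mathbb Z$ be available at the cells with first index $j$. Suppose that $|\mathbf a\cdot\mathbf x_j|<U^c$ at every cell and for every $j$. Then*
$$\sum_{j=1}^n\mathbb I[\mathbf a\cdot\mathbf x_j=0]\,v_j$$
*is available with key dimension at most $C_1m$, where $C_1$ depends only on $D$, $c$ and $\kappa$.*

*Proof.* Since $p$ is large, there is a set $\Pi$ of $cm$ primes in $[p,2p]$. Their product is at least $U^c$. Hence $\mathbf a\cdot\mathbf x_j=0$ if and only if every $\pi\in\Pi$ divides $\mathbf a\cdot\mathbf x_j$.

**Step 1: Shorten the quotients.** Let $\lambda=2c\kappa$ and $b=\lceil(2p)^{1/\lambda}\rceil$. For each $\pi\in\Pi$ and $l\in[D]$, expand
$$a_l\bmod\pi=\sum_{\nu=0}^{\lambda-1}a_{\pi,l,\nu}\,b^\nu,\qquad 0\le a_{\pi,l,\nu}<b,$$
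and define
$$L_\pi(j)=\sum_{l=1}^D\sum_{\nu=0}^{\lambda-1}a_{\pi,l,\nu}\,\bigl(b^\nu x_{j,l}\bmod\pi\bigr).$$
Then $L_\pi(j)\equiv\mathbf a\cdot\mathbf x_j\pmod\pi$ and $0\le L_\pi(j)<D\lambda b\pi$.

**Step 2: Guess the quotients.** A *guess* is a vector $\mathbf g\in\{0,\dots,D\lambda b-1\}^\Pi$. For each guess, put
$$G_{\mathbf g}(j)=\sum_{\pi\in\Pi}\bigl(L_\pi(j)-g_\pi\pi\bigr)^2\ge0.$$
If $\mathbf a\cdot\mathbf x_j=0$, exactly one guess makes $G_{\mathbf g}(j)$ vanish. Otherwise, none does. Therefore
$$\mathbb I[\mathbf a\cdot\mathbf x_j=0]=\sum_{\mathbf g}\mathbb I[G_{\mathbf g}(j)=0].\tag{1}$$
Since $b\le4p^{1/\lambda}$, the number of guesses is
$$(D\lambda b)^{cm}\le(4D\lambda)^{cm}p^{cm/\lambda}=(4D\lambda)^{cm}\sqrt B\le B$$
for large $p$. We assign the guesses statically to distinct values of $z_{11}$.

**Step 3: Test each guess.** We have $L_\pi(j)-g_\pi\pi=\boldsymbol\alpha_\pi\cdot\boldsymbol\xi_{\pi,j}$, where
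$$\boldsymbol\alpha_\pi=\bigl((a_{\pi,l,\nu})_{l,\nu},\,-g_\pi\bigr),\qquad
\boldsymbol\xi_{\pi,j}=\bigl((b^\nu x_{j,l}\bmod\pi)_{l,\nu},\,\pi\bigr).$$
These vectors are available by Lemma 4. They have dimension $D\lambda+1$, and for large $p$ their entries are at most $2p$ in absolute value. Squaring gives
$$G_{\mathbf g}(j)=\sum_{\pi\in\Pi}(\boldsymbol\alpha_\pi\otimes\boldsymbol\alpha_\pi)\cdot(\boldsymbol\xi_{\pi,j}\otimes\boldsymbol\xi_{\pi,j}).$$
This is a nonnegative inner product in dimension $cm(D\lambda+1)^2$, with entries of absolute value at most $4p^2<p^3$.

Apply Lemma 7 with value $v_j$ at cell $(j,\mathbf 0)$ and value $0$ at all other cells. The cell responsible for $\mathbf g$ obtains $\sum_j\mathbb I[G_{\mathbf g}(j)=0]v_j$. Cells without an assigned guess use $\mathbf g=\mathbf 0$ and then replace their result by $0$. By (1), summing over $z_{11}$ with Corollary 8 completes the proof. ∎

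### 4.2 Rounding

Lemma 9 tests one value of an inner product at a time. To search for a maximum, we need coarse versions of the scores. The rounded score $\lfloor\mathbf Q\cdot\mathbf K/\Delta\rfloor$ is not itself a low-dimensional inner product, so we use the following substitute.

**Lemma 10.** *Let $\mathbf Q,\mathbf K\in\mathbb Z^r$, with $\|\mathbf Q\|_\infty<B^\lambda$. Write $Q_l=\sum_{\nu<\lambda}Q_{l,\nu}B^\nu$, where the $Q_{l,\nu}$ are the base-$B$ digits of $|Q_l|$ multiplied by the sign of $Q_l$. For a positive integer $\Delta$, let*
$$S_\Delta(\mathbf Q,\mathbf K)=\sum_{l=1}^r\sum_{\nu=0}^{\lambda-1}Q_{l,\nu}\left\lfloor\frac{B^\nu K_l}{\Delta}\right\rfloor.$$
*Then $S_\Delta$ is an inner product of two integer vectors of dimension $r\lambda$, one determined by $\mathbf Q$ and the other by $\mathbf K$ and $\Delta$. Moreover,*
$$\left|S_\Delta(\mathbf Q,\mathbf K)-\frac{\mathbf Q\cdot\mathbf K}{\Delta}\right|\le r\lambda B.$$

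*Proof.* Without the floors, the sum equals $\mathbf Q\cdot\mathbf K/\Delta$. Each of the $r\lambda$ floors changes its term by less than $B$. ∎

The error in Lemma 10 is one source of our padding, and no version of the lemma in fixed dimension can make it subpolynomial. Indeed, suppose that an integer matrix $S$ of rank at most $D$ satisfies $|S(x,y)-xy/\Delta|\le E$ for $0\le x,y<\Delta$. The rows of the error matrix lie in a space of dimension at most $D+1$. Any two of them are at least $1/3$ apart in the maximum norm, because some multiple of $(x-x')/\Delta$ is at least $1/3$ away from every integer. Comparing volumes gives $(6E+1)^{D+1}\ge\Delta$.

## 5 General Attention

We now simulate one softmax head whose scores may be polynomially large. Call a real quantity a *$c$-number* if it is a multiple of $U^{-c}$ and its absolute value is less than $U^c$. It is *available* if $U^c$ times it is an available register.

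**Lemma 11.** *Let $r$ and $c$ be positive integers that do not depend on $m$. Suppose that $v_i$ and the entries of $\mathbf q_i,\mathbf k_i\in\mathbb R^r$ are $c$-numbers, available at the cells with first index $i$. Let $J_i\subseteq[n]$ be static nonempty intervals. Then a multiple of $U^{-c}$ within $U^{-c}$ of*
$$\frac{\sum_{j\in J_i}e^{\mathbf q_i\cdot\mathbf k_j}v_j}{\sum_{j\in J_i}e^{\mathbf q_i\cdot\mathbf k_j}}$$
*is available at those cells. The key dimension is at most $C_2m$, where $C_2$ depends only on $r$, $c$ and $\kappa$.*

*Proof.* Let $\mathbf Q_i=U^c\mathbf q_i$ and $\mathbf K_j=U^c\mathbf k_j$. These are integer vectors with entries less than $U^{2c}$ in absolute value. Apply Lemma 10 with $\lambda=2c\kappa$. We write $S_\Delta(i,j)=S_\Delta(\mathbf Q_i,\mathbf K_j)$, and $E=2rc\kappa B$ for the error bound. The scale $\Delta$ will be a power of $B$ not exceeding $U^{5c}$. The two vectors whose inner product is $S_\Delta(i,j)$ are available by Lemma 4.

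**Step 1: Sum over one level.** Let $t$ be an available register that depends only on $i,z_1,\dots,z_8$, with $|t|\le U^{5c}$. Let $x_j$ be any register available at the cells with first index $j$. We claim that the *level sum*
$$\sum_{j\in J_i}\mathbb I[S_\Delta(i,j)=t]\,x_j\tag{2}$$
is available.

Since $n\le B^\kappa$, the interval $J_i$ is a disjoint union of at most $2\kappa B\le B^2$ aligned intervals
$$\{j:\lfloor(j-1)/B^\ell\rfloor=y\},\qquad 0\le\ell<\kappa,\quad 0\le y<U.$$
Assign these intervals statically to distinct values of $(z_9,z_{10})$. Position $j$ belongs to the interval $(\ell,y)$ and satisfies $S_\Delta(i,j)=t$ if and only if
$$U\bigl(S_\Delta(i,j)-t\bigr)+\bigl(\lfloor(j-1)/B^\ell\rfloor-y\bigr)=0,\tag{3}$$
because the second summand has absolute value less than $U$.

The left side of (3) is an inner product of dimension $2rc\kappa+\kappa+1$. Its key consists of the key from Lemma 10, all $\kappa$ numbers $\lfloor(j-1)/B^{\ell'}\rfloor$, and the constant $1$. Its query selects $\ell'=\ell$. Its absolute value is less than $U^{5c+2}$.

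Lemma 9 therefore gives the sum over each aligned interval, with a constant $C_1$ that does not depend on $m$. We set the results in unused cells to $0$ and sum over $(z_9,z_{10})$ to obtain (2).

**Step 2: Find the maximum.** Let $M_\Delta(i)=\max_{j\in J_i}S_\Delta(i,j)$. By Lemma 10, this is within $E$ of $\max_{j\in J_i}\mathbf Q_i\cdot\mathbf K_j/\Delta$. Consequently, for large $p$,
$$|M_{U^{5c}}(i)|\le E+1\le B^3,\qquad |M_{\Delta/B}(i)-B\,M_\Delta(i)|\le(B+1)E\le B^3.$$
Start at $\Delta=U^{5c}$ and divide repeatedly by $B$ until $\Delta=U^{2c}/B^2$. There are boundedly many rounds. In each round, the maximum lies in a known window $\{t_0,\dots,t_0+2B^3\}$.

The window has at most $B^4$ elements, so $z_1,\dots,z_4$ can index one element $t$ and $z_5,\dots,z_8$ another element $t'$. Use (2) with $x_j=1$ to count the positions at level $t'$. Multiply this count by $\mathbb I[t'\ge t]$ and sum over $t'$. The result is positive exactly when $t\le M_\Delta(i)$. Counting such $t$ gives $M_\Delta(i)-t_0+1$. Thus $M_\Delta(i)$ is available in every round.

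**Step 3: Recover the softmax.** Fix $\Delta=U^{2c}/B^2$ and drop it from the notation. For $j\in J_i$, put
$$h_{ij}=M(i)-S(i,j)\ge0,\qquad \rho_{ij}=\mathbf q_i\cdot\mathbf k_j-\frac{S(i,j)}{B^2}.$$
Lemma 10 gives $|\rho_{ij}|\le E/B^2=O(1/B)$. The attention weights are proportional to
$$\omega_{ij}=\exp\!\left(\mathbf q_i\cdot\mathbf k_j-\frac{M(i)}{B^2}\right)=e^{-h_{ij}/B^2}\,e^{\rho_{ij}}.$$
Some $j$ has $h_{ij}=0$, so $\sum_j\omega_{ij}\ge1/2$. If $h_{ij}\ge B^3$, then $\omega_{ij}\le2e^{-B}$.

Let $F$ be a Taylor polynomial of the exponential function. Let $\theta_h$ be $e^{-h/B^2}$ rounded to a bounded number of base-$p$ digits. Define
$$\tilde\omega_{ij}=\begin{cases}\theta_{h_{ij}}F(\rho_{ij})&\text{if }h_{ij}<B^3,\\0&\text{otherwise.}\end{cases}$$
Because $B=U^{1/\kappa}$, a constant degree for $F$ and a constant number of digits ensure that
$$|\omega_{ij}-\tilde\omega_{ij}|\le U^{-2c-2}.$$
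Replacing $\omega$ by $\tilde\omega$ changes the denominator of the weighted average by at most $U^{-2c-1}$, and the numerator by at most $U^{-c-1}$. The average is less than $U^c$ in absolute value, so it changes by at most $6U^{-c-1}\le U^{-c}/2$.

It remains to compute the sums with weights $\tilde\omega$. Let $z_1,z_2,z_3$ index $h\in\{0,\dots,B^3-1\}$, so that $\theta_h$ is static, and let $t=M(i)-h$. The contribution of this level to the numerator is
$$\theta_h\sum_{j\in J_i}\mathbb I[S(i,j)=t]\;F\!\left(\mathbf q_i\cdot\mathbf k_j-\frac t{B^2}\right)v_j.$$
Expand $F$ as a polynomial in $\mathbf k_j$. It has boundedly many monomials $\mathbf k_j^\alpha$, and their coefficients are polynomials in $\mathbf q_i$ and $t/B^2$. After clearing static denominators, each monomial requires one level sum (2), with $x_j$ proportional to $\mathbf k_j^\alpha v_j$.

We combine these level sums by Lemma 4 and sum over $h$ by Corollary 8. The denominator is obtained in the same way with $v_j=1$. Finally, we divide and round to the nearest multiple of $U^{-c}$, which adds an error of at most $U^{-c}/2$. ∎

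Applying this lemma layer by layer gives our main theorem.

**Theorem 12.** *Let $f$ be computed by a polynomially bounded $\tau$-SMAT $T$, and let $\delta>0$. There is a constant $C$ such that, for every integer $R\ge C$, the function $f$ is computed by an unmasked $\hat\tau$-SMAT with bounded PEs, key dimension $R$, $O(n^{1+\delta})$ positions, and*
$$1/\hat\tau(n)=O(n^{C/R}).$$

*Proof.* Let $\kappa=\max(12,\lceil12/\delta\rceil)$, and let $c$ be given by Lemma 2. Neither depends on $m$. For any multiple $m$ of $\kappa$, the layout of Section 3.1 has
$$N\le nB^{12}+1=O(n^{1+\delta}),\qquad \beta=O(n^{10/m}).$$

First, every cell $(i,\mathbf z)$ fetches the indicators $\mathbb I[w_i=\sigma]$ from position $i$ by Lemma 5. An FFN takes their minimum with $1/p$, which turns them into available registers.

We then run $T$ in fixed-point arithmetic. The entries belonging to its position $i$ are stored as $c$-numbers in the cells with first index $i$. Static registers supply the PEs, parameters and inverse temperature of $T$ to as many base-$p$ digits as we need. By Lemma 4, we can evaluate the embeddings, affine maps and ReLUs with error at most $U^{-c}$ per entry. By Lemma 11, we can do the same for each coordinate of each head, since every mask leaves an interval visible.

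This is a perturbed run as in Lemma 2. Hence all stored entries remain $c$-numbers, and the final entries are within $1/8$ of those of $T$. Comparing the designated coordinates with $1/2$ gives the indicators $\mathbb I[f(w)_i=\sigma]$. These are held by Lemma 4(b). Position $i$ fetches them from cell $(i,\mathbf 0)$ by Lemma 5, and an FFN rounds them to exactly $0$ or $1$. For a sufficiently large $p_0$, the construction is correct at every length.

All heads have key dimension at most $C_0m$, where $C_0$ depends only on $T$ and $\delta$. Given $R\ge C_0\kappa$, take the largest multiple $m$ of $\kappa$ with $C_0m\le R$, and extend all queries and keys by zeros. Then $m\ge R/(2C_0)$, so $\beta=O(n^{20C_0/R})$. We may take $C=C_0\max(\kappa,20)$. ∎

**Corollary 13.** *Let $f$ be computed by an AHAT with gap at least $1/\operatorname{poly}(n)$ and polynomially bounded PEs. Then the conclusion of Theorem 12 holds for $f$. In particular, for every $\varepsilon>0$, the function $f$ is computed by a $\tau$-SMAT with bounded PEs, $O(n^{1+\varepsilon})$ positions and $1/\tau(n)=O(n^\varepsilon)$.*

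*Proof.* Append an FFN that rounds the designated outputs to $0$ or $1$. Theorem 1, with error $1/4$, gives a polynomially bounded $\tau$-SMAT computing $f$. Apply Theorem 12. ∎

## 6 A Lower Bound

We now show that the growth in key dimension is necessary. The main step bounds the information that a set of keys and values can convey through one head.

**Lemma 14.** *Fix $R\ge2$. Let $A\ge1$ and $P\ge2+\ln(NA)$. Given at most $N$ keys $\mathbf k_j\in[-1,1]^R$ and values $v_j\in[-1,1]$, there is a message of $A^{(R-1)/2}P^{O(1)}$ bits with the following property. From the message alone, for every $\mathbf q\in[-A,A]^R$, one can determine $\sum_je^{\mathbf q\cdot\mathbf k_j}v_j$ with error at most $e^{-P}\sum_je^{\mathbf q\cdot\mathbf k_j}$.*

*Proof.* See Appendix B. ∎

The proof uses local Taylor expansions, as in the fast Gauss transform (Greengard and Strain, 1991). Alman and Song (2023) apply polynomial approximation to attention. The exponent $(R-1)/2$ is that of Dudley's (1974) bound for approximating convex bodies, and the counting step uses the parametrization of Minty (1962). Recent attention coresets have size bounds exponential in the range of the scores (Liberty et al., 2026; Cohen, 2026), whereas we need a polynomial bound. The reduction below follows the communication-complexity approach of Sanford et al. (2023).

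**Theorem 15.** *Let $R\ge2$. Suppose that a $\tau$-SMAT with bounded PEs, key dimension $R$ and $n^{O(1)}$ positions recognizes the binary palindromes. Then, whatever its depth, width and masks,*
$$\frac1{\tau(n)}\ge\frac{n^{2/(R-1)}}{(\log n)^{O(1)}}$$
*for all sufficiently large $n$.*

*Proof.* There is nothing to prove at lengths where $1/\tau(n)>n^2$, so consider the other lengths. At those lengths, the transformer agrees with the polynomially bounded one whose temperature is $\max(\tau(n),n^{-2})$. Let $c$ be the constant from Lemma 2 for the latter, and let $\beta=\max(1,1/\tau(n))$.

Give Alice the first $\lfloor n/2\rfloor$ positions. Give Bob all other positions, including the padding. If $n$ is odd, fix the middle symbol to $0$. Recognizing palindromes then amounts to testing two strings of length $\lfloor n/2\rfloor$ for equality. This requires $\Omega(n)$ bits of deterministic communication (Kushilevitz and Nisan, 1997).

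The players simulate the transformer one layer at a time. All activations are bounded by a constant, even under perturbations of size at most $1$. After rescaling by constants and absorbing the temperature, keys and values have entries in $[-1,1]$, and queries have entries of absolute value at most $A=O(\beta)$.

For each head, each player sends the messages of Lemma 14 for their own positions. They send one for each value coordinate and one for the constant value $1$. Under each of the three masks, a position sees either all or none of the other player's positions. Its owner therefore obtains the numerator and denominator of its attention output, each with error at most $e^{-P}$ times the denominator. The attention output has error $O(e^{-P})$, which is at most $n^{-c}$ for a suitable $P=O(\log n)$.

By Lemma 2 with $U=n$, Bob learns the correct answer. The total communication is $\beta^{(R-1)/2}(\log n)^{O(1)}$ bits, and this must be $\Omega(n)$. ∎

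Thus the exponent $C/R$ in Corollary 13 cannot be replaced by $o(1/R)$. Also, no single simulator with bounded PEs and polynomial padding achieves inverse temperature $n^{o(1)}$ for palindromes. The same example shows that Theorem 1 is nearly tight when the key dimension is kept.

**Corollary 16.** *For each $R\ge2$, there is an AHAT with bounded PEs, key dimension $R$ and gap $\gamma(n)=\Theta(n^{-2/(R-1)})$ with the following property. Every $\tau$-SMAT with bounded PEs, key dimension $R$ and polynomial padding that recognizes the same language has*
$$\frac1{\tau(n)}\ge\frac1{\gamma(n)(\log n)^{O(1)}}.$$

*Proof.* Let $b=\lceil n^{1/(R-1)}\rceil$. Let $\phi(j)\in[0,1)^{R-1}$ list the base-$b$ digits of $j-1$, divided by $b$. A head with query $(2\phi(n+1-i),-1)$ and key $(\phi(j),\|\phi(j)\|_2^2)$ retrieves $w_{n+1-i}$ with gap $b^{-2}$. An FFN marks the positions where this symbol differs from $w_i$. A second head, whose scores and values are the marks, detects whether any mark is present. This AHAT recognizes the palindromes, so Theorem 15 applies. ∎

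## 7 Some Applications

Throughout this section, $\varepsilon>0$ is arbitrary, and the simulators have bounded PEs and $O(n^{1+\varepsilon})$ positions.

**S-RASP.** Every S-RASP transduction is computed by an AHAT with bounded PEs and gap $\Omega(n^{-3})$ (Strobl et al., 2024; Yang et al., 2024). Corollary 13 lowers the resulting inverse temperature from $O(n^3\log n)$ to $O(n^\varepsilon)$.

**Temporal logic with counting.** For linear temporal logic with counting terms and unary numerical predicates, Yang et al. use inverse temperature $n$ with PEs of size $O(n^2)$, or inverse temperature $1$ with PEs of size $O(n^3)$. Theorem 12 makes the PEs bounded while using inverse temperature only $O(n^\varepsilon)$.

**Dyck-$k$ membership.** This problem is expressible in S-RASP (Yang et al., 2024), so it has simulators with inverse temperature $O(n^{C/R})$. For $k\ge2$ and even $n$, the proof of Theorem 15 also applies. Give Alice $n/2$ opening brackets of two types, and give Bob $n/2$ closing brackets. The string is balanced exactly when one sequence of types is the reverse of the other. The best exponent of the inverse temperature at key dimension $R$ is therefore $\Theta(1/R)$.

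## 8 Conclusion

*Does the gap really determine the temperature needed to simulate hard attention?* If the simulator must keep the key dimension, there are examples for which it does, up to polylogarithmic factors, and no amount of depth or polynomial padding helps. If the simulator may enlarge its keys and use almost linear padding, it does not. Every inverse-polynomial gap can then be handled at inverse temperature $n^\varepsilon$, and the worst-case trade-off is $R\log(1/\tau)=\Theta(\log n)$.

We have not settled whether the padding can be removed altogether. The argument after Lemma 10 shows that this would require a different method of rounding scores, or a way to avoid rounding them. Our simulators are also encoders with length-dependent PEs, and their depth and width grow with $R$. It remains open whether length-independent decoders admit the same trade-off.

## Appendix A: Stability (Proof of Lemma 2)

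All norms on activations in this appendix are maximum norms over positions and coordinates.

An attention output is a convex combination of values. The position-wise maps are fixed continuous piecewise affine maps, apart from the factor $1/\tau(n)$ in the queries. Hence, under perturbations of size at most $1$, every entry is less than $U^a$ for a constant $a$ and all large $U\ge n$. If the PEs are bounded, the same argument bounds all entries other than the scaled queries by a constant.

Let $\boldsymbol\alpha=\operatorname{softmax}(\mathbf s)$. Its derivative in direction $\mathbf u$ has entries $\alpha_j(u_j-\sum_l\alpha_lu_l)$. Therefore
$$\|\operatorname{softmax}(\mathbf s)-\operatorname{softmax}(\mathbf s')\|_1\le2\|\mathbf s-\mathbf s'\|_\infty,$$
regardless of the number of positions.

It follows that on entries below $U^a$, every step of the computation is $U^{a'}$-Lipschitz for a constant $a'$. There is a constant number $L'$ of steps. Perturbations of size $U^{-c}$ thus change each final entry by at most $(L'+1)U^{a'L'-c}$. Any integer $c\ge\max(a,a'L'+1)$ proves the lemma. ∎

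## Appendix B: Summarizing a Head (Proof of Lemma 14)

Constants in this appendix may depend on $R$. Write $Z=\sum_je^{\mathbf q\cdot\mathbf k_j}$, $d=R-1$ and $\lambda=\|\mathbf q\|_\infty$.

If $\lambda\le1/2$, all scores are bounded by a constant. A Taylor polynomial of degree $O(P)$ then approximates each exponential with relative error $e^{-2P}$. For these queries it suffices to send the $O(P^R)$ moments $\sum_j\mathbf k_j^\alpha v_j$ up to that degree, each with $O(P)$ bits.

### B.1 Removing One Dimension

Suppose that $\lambda>1/2$. Let $\Lambda\ge1$ be the power of two for which $\mu=\lambda/\Lambda$ lies in $(1/2,1]$. We send a separate message for each choice of $\Lambda$, of a coordinate where $|q_l|=\lambda$, and of the sign of that coordinate. There are $O(P)$ choices, and $\Lambda\le2A$ in each. By symmetry, assume that $q_R=\lambda$.

Put
$$\mathbf x=\frac{\sqrt\Lambda}{\lambda}(q_1,\dots,q_d),\qquad
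\mathbf y_j=\sqrt\Lambda\,(k_{j,1},\dots,k_{j,d}),\qquad
\ell_j(\mathbf x)=\mathbf x\cdot\mathbf y_j+\Lambda k_{j,R}.$$
Then $\mathbf q\cdot\mathbf k_j=\mu\,\ell_j(\mathbf x)$. Both $\mathbf x$ and $\mathbf y_j$ lie in the cube $[-\sqrt\Lambda,\sqrt\Lambda]^d$.

For $\mathbf x$ in this cube, the *label* of the pair $(\mathbf x,j)$ is $(\mathbf a,\mathbf b,t)$, where
$$\mathbf a=\lfloor\mathbf x\rfloor,\qquad\mathbf b=\lfloor\mathbf y_j\rfloor,\qquad t=\lfloor\ell_j(\mathbf a)\rfloor.$$
The pair is *relevant* if $\ell_j(\mathbf x)\ge\max_{j'}\ell_{j'}(\mathbf x)-6P$. A label is *active* if some relevant pair has it.

### B.2 Counting Active Labels

Take relevant pairs $(\mathbf x,j)$ and $(\mathbf x',j')$, with labels $(\mathbf a,\mathbf b,t)$ and $(\mathbf a',\mathbf b',t')$. Let $g=\ell_j-\ell_{j'}$. Relevance gives $g(\mathbf x)\ge-6P$ and $g(\mathbf x')\le6P$, so
$$(\mathbf x-\mathbf x')\cdot(\mathbf y_j-\mathbf y_{j'})\ge-12P.\tag{4}$$

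Suppose that $\mathbf a+\mathbf b=\mathbf a'+\mathbf b'$. Then $\mathbf y_j-\mathbf y_{j'}$ differs from $-(\mathbf x-\mathbf x')$ by less than $2$ in each coordinate. By (4),
$$\|\mathbf x-\mathbf x'\|_2^2\le12P+2\sqrt d\,\|\mathbf x-\mathbf x'\|_2,$$
and hence $\|\mathbf a-\mathbf a'\|_2=O(\sqrt P)$. The sum $\mathbf a+\mathbf b$ takes $O(\Lambda^{d/2})$ values. So only $O(\Lambda^{d/2}P^{d/2})$ pairs $(\mathbf a,\mathbf b)$ occur in active labels.

Now suppose that $(\mathbf a,\mathbf b)=(\mathbf a',\mathbf b')$. Every entry of the gradient of $g$ is less than $1$ in absolute value, so $g$ varies by at most $d$ on $\mathbf a+[0,1)^d$. It follows that $|g(\mathbf a)|\le6P+d$. Thus each pair $(\mathbf a,\mathbf b)$ occurs with $O(P)$ values of $t$.

Altogether, there are $O(\Lambda^{d/2}P^{d/2+1})$ active labels.

### B.3 The Message

The *group* of a label $(\mathbf a,\mathbf b,t)$ consists of all $j$ with $\lfloor\mathbf y_j\rfloor=\mathbf b$ and $\lfloor\ell_j(\mathbf a)\rfloor=t$. For each fixed $\mathbf a$, the groups partition the keys. For $j$ in the group, let
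$$\boldsymbol\eta_j=(\mathbf y_j-\mathbf b,\ \ell_j(\mathbf a)-t)\in[0,1)^R.$$
For every query with $\lfloor\mathbf x\rfloor=\mathbf a$, we have
$$e^{\mathbf q\cdot\mathbf k_j}=e^{\mu(t+(\mathbf x-\mathbf a)\cdot\mathbf b)}\cdot\exp\bigl(\mu\,(\mathbf x-\mathbf a,1)\cdot\boldsymbol\eta_j\bigr).\tag{5}$$
The first factor is determined by the query and the label. The exponent of the second factor lies in $[0,R]$. A Taylor polynomial of degree $O(P)$ therefore approximates that factor with relative error at most $e^{-2P}$.

We send each active label together with the moments $\sum_j\boldsymbol\eta_j^\alpha v_j$ of its group, up to this degree. Each label and each rounded moment takes $O(P)$ bits. The total length is $A^{d/2}P^{O(1)}$.

Given a query, the receiver uses (5) and the moments to sum over the active labels whose first component is $\lfloor\mathbf x\rfloor$. There are three sources of error.

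1. **Omitted keys.** Such a key is not relevant for $\mathbf x$, so its exponential is at most $e^{-6\mu P}Z\le e^{-3P}Z$. Since $N\le e^P$, these keys contribute at most $e^{-2P}Z$ in total.
2. **Taylor remainders.** These contribute at most $e^{-2P}Z$.
3. **Rounded moments.** The absolute values of the Taylor coefficients sum to at most $e^R$. Each active group is nonempty, and the first factor in (5) is at most the exponential of any key in that group. So the first factors sum to at most $Z$. Rounding each moment to within $e^{-2P-R}$ contributes at most $e^{-2P}Z$.

The total error is at most $3e^{-2P}Z\le e^{-P}Z$. ∎
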